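# Privacy Amplification Through Synthetic Data: A Short Proof via the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing a few samples from a hidden private generator can leak less than releasing the generator. Pierquin, Bellet, Tommasi and Boussard (2025) proved this for linear regression, by showing that a shifted product of Gaussian matrices is close in total variation to a Gaussian matrix. Their analysis relies on the approximation of blocks of Haar orthogonal matrices, a shift-reduction argument and, for a single sample, a refined central limit theorem. We give a short, self-contained proof that needs none of these tools. It differentiates a characteristic function along the heat flow and bounds the one resulting term using Hermite polynomials. For $l$ samples of dimension $n$, generated from seeds of dimension $d$, the error is at most $3nl/d$, whatever the shift. The original approximation theorem and both amplification theorems follow with explicit constants.

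## 1. Introduction

A generative model trained with differential privacy (Dwork and Roth, 2014) passes its guarantee on to the data it generates. This guarantee treats the adversary as if they saw the model, so it can be pessimistic when only samples are published.

Pierquin et al. (2025) quantified the gain for a linear generator with hidden Gaussian seeds. In their setting the release is $(v+\sigma N)Z$, where $v\in\mathbb R^{n\times d}$ is the trained model, $N$ is the privacy noise and $Z\in\mathbb R^{d\times l}$ contains the seeds. Their central result, Theorem 4.5, compares the release with a Gaussian matrix. For independent standard Gaussian matrices $N,Z,G$, for $d\ge\max\{n,l\}$ and with $s=\operatorname{rank}(v)$, it states that

$$
TV\big((v+\sigma N)Z,\ \sigma\sqrt{d-s}\,G+vZ\big)\le C'\sqrt{\frac{nls}{d-s}}. \tag{1}
$$

Their privacy guarantee for several points (Theorem 4.6) is deduced from (1). Their sharper guarantee for one point (Theorem 4.3) has a separate proof.

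The existing proof of (1) has three layers. Jiang and Ma (2019) control the relative entropy between a block of a Haar orthogonal matrix and a Gaussian matrix. Li and Woodruff (2021) extract a rate from that proof and use it to treat the unshifted product $NZ$. Pierquin et al. then split the product along the singular vectors of $v$, and handle the shifted part by adapting the shift-reduction lemma of Feldman et al. (2018). For one point, they use instead the expansion in total variation of Bally and Caramellino (2016).

We make two contributions. In Section 3, we replace all of these steps by one computation, which gives

$$
TV\big((v+\sigma N)Z,\ \sigma\sqrt d\,G+vZ\big)\le\frac{3nl}{d}.
$$

Beyond linear algebra, it uses the heat equation, basic properties of the Fourier transform and the orthogonality of Hermite polynomials. The shift needs no separate treatment, because it is just the starting point of the heat flow. In Section 4, we deduce (1) with $C'=2$, together with both privacy guarantees. Proofs omitted from the main text are given in full in the appendix.

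**Related work.** The closest work in method concerns conditionally Gaussian vectors in wide neural networks. Building on an interpolation technique of Trevisan (2023), Celli and Peccati (2025) use entropy and Hermite polynomials to obtain total variation bounds of order $1/\text{width}$. Their constants depend on the dimension and on the limiting covariance. A rate of $1/d$ for fixed $n,l,v$ is therefore not new. Proving (1), however, requires explicit control in $n$ and $l$ that is uniform in $v$. Gaussian interpolation itself goes back to Slepian and Stein; see Röllin (2013).

When $v=0$, the release is an off-diagonal block of a Wishart matrix. Brennan, Bresler and Huang (2021) determine when such blocks become Gaussian, using a truncated second moment method. A fourth-degree Hermite statistic, close to the one arising below, serves as their test for the converse.

In a follow-up paper, Pierquin et al. (2026) use Fisher information to bound the Rényi privacy loss independently of $l$, for models of bounded norm. That is a different statement from the Gaussian approximation studied here, which has no norm restriction.

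## 2. Background & Preliminaries

A *standard Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|f\|_1=\int|f|$. The Fourier transform of $f$ is $\xi\mapsto\int e^{i\langle\xi,x\rangle}f(x)\,dx$.

### 2.1. Differential Privacy

A *test* is a measurable function $r$ with values in $[0,1]$. The total variation distance and the trade-off function (Dong et al., 2022) of two random matrices are

$$
TV(X,X')=\sup_r|\mathbb E\,r(X)-\mathbb E\,r(X')|,\qquad
T(X,X')(\alpha)=\inf_r\{1-\mathbb E\,r(X'):\mathbb E\,r(X)\le\alpha\}.
$$

Both depend only on the two laws. When $X$ and $X'$ are the outputs of a mechanism on adjacent datasets, a larger trade-off function means better privacy.

### 2.2. Linear Regression Setting

Fix integers $n,l,d\ge1$ and $\sigma>0$. Let $N\in\mathbb R^{n\times d}$, $Z\in\mathbb R^{d\times l}$ and $G\in\mathbb R^{n\times l}$ be independent standard Gaussian matrices.

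Let $v,w\in\mathbb R^{n\times d}$. In the application they are ridge regression solutions on adjacent datasets, but our results hold for arbitrary matrices. Output perturbation (Chaudhuri et al., 2011) produces $V=v+\sigma N$ or $W=w+\sigma N$, and the adversary observes $VZ$ or $WZ$. Rescaling the seeds does not change $T(VZ,WZ)$, so giving them unit variance loses no generality.

For an integer $0\le k<d$, define the Gaussian matrices and the reference curve

$$
Y_v^k=\sigma\sqrt{d-k}\,G+vZ,\qquad T_k=T(Y_v^k,Y_w^k).
$$

The choice $k=0$ matches the covariance of $VZ$. Pierquin et al. use $k=\operatorname{rank}(v)$ in (1), $k=0$ for one point and $k=n$ for several points.

## 3. Gaussian Approximation of Synthetic Data

In this section we compare $VZ$ with $Y_v^0$. Dividing both by $\sigma$ and replacing $v$ by $v/\sigma$, we may take $\sigma=1$. We join them by the path

$$
V_t=v+\sqrt t\,N,\qquad X_t=V_tZ+\sqrt{d(1-t)}\,G,\qquad 0\le t\le1,
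$$

so that $X_0=Y_v^0$ and $X_1=VZ$. Let $\varphi_t(\xi)=\mathbb E\,e^{i\langle\xi,X_t\rangle}$ for $\xi\in\mathbb R^{n\times l}$.

The covariance of $X_t$ is constant in $t$. As a result, the quadratic terms in $\partial_t\varphi_t$ cancel and a single quartic term remains. For $U\in\mathbb R^{n\times d}$ and $c>0$, set

$$
\psi_{U,c}(\xi)=\|\xi\xi^TU\|^2\exp\Big(-\tfrac12\|\xi^TU\|^2-\tfrac c2\|\xi\|^2\Big).
$$

**Lemma 3.1** (Derivative along the path). *For every $\xi\in\mathbb R^{n\times l}$,*

$$
\varphi_1(\xi)-\varphi_0(\xi)=\frac12\int_0^1\mathbb E\,\psi_{V_t,\,d(1-t)}(\xi)\,dt .
$$

The proof is in Appendix A.1.

Since $\psi_{U,c}$ is a polynomial times a nondegenerate Gaussian, it is the Fourier transform of a Schwartz function $f_{U,c}$. By the inversion formula, $f_{U,c}(x)$ is jointly continuous in $(U,c,x)$. Hermite orthogonality bounds its $L^1$ norm (Appendix A.2).

**Lemma 3.2** (Size of the quartic term). *If $U$ has rank $n$, then*

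$$
\|f_{U,c}\|_1^2\le\frac{6nl^2}{c}\operatorname{tr}\big((UU^T)^{-1}\big).
$$

It remains to average the trace. The next lemma says that a shift cannot increase this classical inverse Wishart moment (Appendix A.3).

**Lemma 3.3** (Inverse moment). *If $d\ge n+2$ and $t>0$, then $V_t$ has rank $n$ almost surely, and*

$$
\mathbb E\operatorname{tr}\big((V_tV_t^T)^{-1}\big)\le\frac{n}{t(d-n-1)}.
$$

Integrating over $t$ now gives our main result.

**Theorem 3.4** (Shifted product of Gaussian matrices). *For all $n,l,d\ge1$, $\sigma>0$ and $v\in\mathbb R^{n\times d}$,*

$$
TV\big((v+\sigma N)Z,\ \sigma\sqrt d\,G+vZ\big)\le\frac{3nl}{d}.
$$

*Proof.* Take $\sigma=1$. The claim is trivial if $d\le3nl$. Otherwise $d\ge2n+2$, so $d-n-1\ge d/2$. Write $f_t=f_{V_t,\,d(1-t)}$ for $0<t<1$. Jensen's inequality and Lemmas 3.2 and 3.3 give

$$
\mathbb E\|f_t\|_1\le\left(\frac{6nl^2}{d(1-t)}\cdot\frac{2n}{td}\right)^{1/2}=\frac{nl}{d}\sqrt{\frac{12}{t(1-t)}}.
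$$

This is integrable, since $\int_0^1(t(1-t))^{-1/2}dt=\pi$. By Fubini's theorem and Lemma 3.1, the function $f=\frac12\int_0^1\mathbb E f_t\,dt$ is integrable and has Fourier transform $\varphi_1-\varphi_0$. A finite measure, signed or complex, is determined by its Fourier transform. Hence $f$ is the density of $\operatorname{law}(X_1)-\operatorname{law}(X_0)$, and

$$
TV(X_1,X_0)=\frac12\|f\|_1\le\frac{\pi\sqrt{12}}{4}\cdot\frac{nl}{d}\le\frac{3nl}{d}.\qquad\square
$$

## 4. Privacy Amplification from Random Inputs

To pass from total variation to privacy, we follow Pierquin et al. The next observation is their Lemma 4.2, and we include its short proof in Appendix B.1.

**Lemma 4.1** (From total variation to trade-off functions). *Suppose that $TV(VZ,Y_v^k)\le\gamma$ and $TV(WZ,Y_w^k)\le\gamma$. Then, for all $\alpha\in(\gamma,1-\gamma)$,*

$$
T_k(\alpha+\gamma)-\gamma\ \le\ T(VZ,WZ)(\alpha)\ \le\ T_k(\alpha-\gamma)+\gamma. \tag{2}
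$$

Applying Theorem 3.4 to $v$ and to $w$ gives one guarantee for any number of points.

**Theorem 4.2.** *For all $v,w\in\mathbb R^{n\times d}$, the bounds (2) hold with $k=0$ and $\gamma=3nl/d$.*

### 4.1. Releasing a Single Point

When $n=l=1$, the curve $T_0$ is the trade-off function between $\mathcal N(0,d\sigma^2+\|v\|^2)$ and $\mathcal N(0,d\sigma^2+\|w\|^2)$, and $\gamma=3/d$. Theorem 4.2 is then exactly Theorem 4.3 of Pierquin et al., with universal constant $C=3$.

### 4.2. Releasing Multiple Points

To recover their other two statements, it remains to replace the variance $d$ by $d-k$. This is a comparison between two Gaussian laws, for which Pinsker's inequality suffices (Appendix B.2).

**Corollary 4.3.** *For every $v\in\mathbb R^{n\times d}$ and every integer $1\le k<d$,*

$$
TV(VZ,Y_v^k)\le\min\Big\{1,\frac{4nlk}{d-k}\Big\}\le2\sqrt{\frac{nlk}{d-k}}.
$$

Taking $k=s=\operatorname{rank}(v)$ proves (1), their Theorem 4.5, with $C'=2$. Two endpoint cases remain. For $s=d$, the bound (1) is vacuous. For $s=0$, its right-hand side vanishes although $NZ$ is not Gaussian, so (1) must be read with $s\ge1$. Theorem 3.4 gives a valid bound in both cases.

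Taking $k=n$ and applying Lemma 4.1 proves their Theorem 4.6, again with $C'=2$.

**Corollary 4.4.** *If $d>n$, then for all $v,w\in\mathbb R^{n\times d}$ the bounds (2) hold with $k=n$ and $\gamma=2n\sqrt{l/(d-n)}$.*

**Discussion.** The error in Corollary 4.4 is small when $n^2l\ll d$, and decays like $d^{-1/2}$. The error in Theorem 4.2 is small as soon as $nl\ll d$, and decays like $d^{-1}$. The different rates previously obtained for one point and for several points thus came from the proofs.

The dependence on $d$ in Theorem 3.4 cannot be improved. For $v=0$ and $\sigma=1$, comparing the expectations of $x\mapsto\cos(x_{11}/\sqrt d)$ gives

$$
TV(NZ,\sqrt d\,G)\ge\tfrac12\big((1+1/d)^{-d/2}-e^{-1/2}\big)\sim\frac{1}{8\sqrt e\,d}.
$$

A reader who needs only Corollary 4.4 can skip Section 3: Appendix B.3 proves it by conditioning on $V$ and computing a variance. That shortcut does not give (1) for shifts of low rank, nor the rate $1/d$.

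## 5. Conclusion & Perspectives

One interpolation proves the Gaussian approximation theorem of Pierquin et al. (2025) and both of their amplification theorems. It also removes the dependence on the rank of the model and improves the rate to $nl/d$.

As in their work, the error in (2) is additive, so it does not by itself give a Rényi privacy guarantee. It would be interesting to know whether the same path can control the tails of the likelihood ratio.

## Impact Statement

This work is theoretical and makes an existing privacy guarantee easier to verify and to evaluate. The guarantee assumes a linear generator and Gaussian seeds that stay secret. It should not be relied on outside that setting.

## A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

Fix $\xi$ and let $F(U)=\exp(-\frac12\|\xi^TU\|^2)$ for $U\in\mathbb R^{n\times d}$. Integrating out $Z$ and $G$ gives

$$
\varphi_t(\xi)=e^{-d(1-t)\|\xi\|^2/2}\ \mathbb E F(V_t),
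$$

which is continuous on $[0,1]$. The function $F$ and all its derivatives are bounded. Its gradient and Laplacian are

$$
\nabla F(U)=-\xi\xi^TU\,F(U),\qquad \Delta F(U)=\big(\|\xi\xi^TU\|^2-d\|\xi\|^2\big)F(U).
$$

The heat equation reads $\partial_t\,\mathbb EF(V_t)=\frac12\mathbb E\,\Delta F(V_t)$. In $\partial_t\varphi_t$, the term $-\frac d2\|\xi\|^2$ from the Laplacian cancels the derivative of the exponential prefactor. This leaves $\partial_t\varphi_t(\xi)=\frac12\mathbb E\,\psi_{V_t,\,d(1-t)}(\xi)$, and we integrate over $t\in(0,1)$. $\square$

### A.2. Proof of Lemma 3.2

Composing $\psi_{U,c}$ with an invertible linear map $A$ replaces $f_{U,c}$ by $|\det A|^{-1}f_{U,c}\circ A^{-T}$, which has the same $L^1$ norm. We may therefore change variables. Write $UU^T=O\operatorname{diag}(\lambda_a)O^T$ with $O$ orthogonal, set $m_a=\lambda_a+c$, and substitute $\xi=O\operatorname{diag}(m_a^{-1/2})\,\eta$. Then $\psi_{U,c}(\xi)=q(\eta)e^{-\|\eta\|^2/2}$, where

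$$
q(\eta)=\sum_{a,b=1}^n\frac{\lambda_b}{m_am_b}\,(\eta\eta^T)_{ab}^2
=\sum_{a,b=1}^n\ \sum_{j,k=1}^l\frac{\lambda_b}{m_am_b}\,\eta_{aj}\eta_{bj}\eta_{ak}\eta_{bk}. \tag{3}
$$

Collect equal monomials to write $q(\eta)=\sum_{|\kappa|=4}q_\kappa\eta^\kappa$, where $\kappa$ ranges over multi-indices on the $nl$ entries. Distinct terms of the last sum in (3) have distinct ordered lists of four factors, and the factors of $\eta^\kappa$ can be ordered in $4!/\kappa!$ ways. So $q_\kappa$ is a sum of at most $4!/\kappa!$ coefficients. By Cauchy–Schwarz,

$$
\sum_\kappa\kappa!\,q_\kappa^2\ \le\ 24\,l^2\sum_{a,b=1}^n\frac{\lambda_b^2}{m_a^2m_b^2}\ \le\ \frac{6nl^2}{c}\sum_{a=1}^n\frac1{\lambda_a}, \tag{4}
$$

where the second step uses $\lambda_b\le m_b$ and $m_a^2\ge4c\lambda_a$.

Let $p$ be the standard Gaussian density on $\mathbb R^{n\times l}$. The Hermite polynomials $H_\kappa=(-1)^{|\kappa|}(\partial^\kappa p)/p$ are orthogonal in $L^2(p)$, with $\int H_\kappa^2\,p=\kappa!$. For $|\kappa|=4$, the Fourier transform of $H_\kappa p=\partial^\kappa p$ is $\eta^\kappa e^{-\|\eta\|^2/2}$. Hence

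$$
\|f_{U,c}\|_1^2=\Big(\int\Big|\sum_\kappa q_\kappa H_\kappa\Big|\,p\Big)^2\le\int\Big(\sum_\kappa q_\kappa H_\kappa\Big)^2p=\sum_\kappa\kappa!\,q_\kappa^2,
$$

and (4) completes the proof. $\square$

### A.3. Proof of Lemma 3.3

Since $V_t=\sqrt t\,(v/\sqrt t+N)$ and $v$ is arbitrary, it suffices to treat $t=1$. The matrix $V_1$ has a density, so its rows are almost surely linearly independent.

By the Schur complement formula, the $a$-th diagonal entry of $(V_1V_1^T)^{-1}$ is $\rho_a^{-2}$, where $\rho_a$ is the distance from row $a$ to the span of the other rows. (Summed over $a$, this is the negative second moment identity of Tao and Vu, 2010.)

Condition on the other rows. Then $\rho_a$ has the law of $\|\mu+g\|$, where $\mu$ is a fixed vector and $g$ is standard Gaussian in dimension $m=d-n+1\ge3$. Finally,

$$
\mathbb E\|\mu+g\|^{-2}=\int_0^\infty\mathbb E\,e^{-u\|\mu+g\|^2}du
=\int_0^\infty\frac{e^{-u\|\mu\|^2/(1+2u)}}{(1+2u)^{m/2}}\,du\le\frac1{m-2}.
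$$

Summing over the $n$ rows gives the claim. $\square$

## B. Proofs of Section 4

### B.1. Proof of Lemma 4.1

Let $r$ be a test with $\mathbb E\,r(VZ)\le\alpha$. Then $\mathbb E\,r(Y_v^k)\le\alpha+\gamma$, so

$$
1-\mathbb E\,r(WZ)\ge1-\mathbb E\,r(Y_w^k)-\gamma\ge T_k(\alpha+\gamma)-\gamma.
$$

The infimum over $r$ gives the lower bound. Exchanging the two pairs and starting from level $\alpha-\gamma$ gives the upper bound. $\square$

### B.2. Proof of Corollary 4.3

Let $x=k/(d-k)$. The relative entropy of $\sqrt d\,G$ with respect to $\sqrt{d-k}\,G$ is

$$
D_{KL}=\frac{nl}2\big(x-\log(1+x)\big)\le\frac{nl\,x^2}{4}.
$$

Multiplying by $\sigma$ and adding the independent matrix $vZ$ cannot increase total variation. Pinsker's inequality $TV\le\sqrt{D_{KL}/2}$ therefore gives

$$
TV(Y_v^0,Y_v^k)\le x\sqrt{nl/8}. \tag{5}
$$

Since $1/d\le x$, Theorem 3.4 and the triangle inequality yield $TV(VZ,Y_v^k)\le3nlx+x\sqrt{nl/8}\le4nlx$. We conclude using $TV\le1$ and $\min\{1,y\}\le\sqrt y$. $\square$

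### B.3. A Direct Proof of Corollary 4.4

This alternative argument is not used elsewhere in the paper. Take $\sigma=1$ and multiply on the left by an orthogonal matrix, so that the rows $v_a$ of $v$ are orthogonal.

Given $V$, the columns of $VZ$ are i.i.d. $\mathcal N(0,S)$ with $S=VV^T$. The columns of $Y_v^0$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=\mathbb ES=dI_n+vv^T$ is diagonal. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}$. Le Cam's inequality for two densities, $TV^2\le1-(\int\sqrt{p_1p_2})^2$, bounds the squared distance between these two Gaussian laws by

$$
1-\prod_a\Big(\frac{2\sqrt{\mu_a}}{1+\mu_a}\Big)^l\le l\sum_a\frac{(1-\sqrt{\mu_a})^2}{1+\mu_a}\le l\sum_a(\mu_a-1)^2=l\sum_{a,b}\frac{(S_{ab}-\Sigma_{ab})^2}{\Sigma_{aa}\Sigma_{bb}}.
$$

Moreover,

$$
\operatorname{Var}(S_{ab})=(1+\mathbf 1_{a=b})\big(d+\|v_a\|^2+\|v_b\|^2\big)\le\frac{2\,\Sigma_{aa}\Sigma_{bb}}{d}.
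$$

Averaging over $V$ and applying Jensen's inequality gives $TV(VZ,Y_v^0)\le n\sqrt{2l/d}$.

Let $\delta=n\sqrt{l/(d-n)}$. We may assume $\delta\le1$, since otherwise the claim is vacuous. By (5) with $k=n$,

$$
TV(VZ,Y_v^n)\le\sqrt2\,\delta+\delta^2/\sqrt8\le2\delta.
$$

The same bound holds for $w$, and Lemma 4.1 concludes the proof. $\square$
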